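# Cost-Preserving Feature Selection for $k$-Medians and $\ell_p$ Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-medians method divides a dataset into $k$ clusters so as to minimize the total $\ell_1$ distance from the points to their cluster centers. For Euclidean clustering, the dimension of the data can be reduced to a function of $k$ and of the accuracy alone, while preserving the cost of every partition. The known proofs do not apply to $\ell_1$, where there is no Johnson–Lindenstrauss lemma. In this paper we show that such a reduction nevertheless exists, and that it can be obtained by selecting features. Every dataset has $\tilde O(k/\varepsilon^2)$ features which, after rescaling, preserve the $k$-medians cost of all partitions within a factor $1\pm\varepsilon$. For sums of $p$-th powers of $\ell_p$ distances, with any fixed $p\ge1$, the bound is $\tilde O(k/\varepsilon^{\max(2,p)})$. For $n$ points in dimension $d$, the features are found in $O(ndk)$ operations. We prove that these bounds are optimal for feature selection up to logarithmic factors, and that no bound independent of $n$ and $d$ holds for any other power $z\ge 1$ of the $\ell_p$ distance.

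## 1 Introduction

Center-based clustering is routinely applied to data with far more features than clusters. It is then natural to reduce the dimension first and to cluster afterwards. This is safe if the reduction approximately preserves the cost of every partition, since any algorithm can then be run on the reduced data, with or without side constraints. Reductions that keep some of the original features are especially useful, because the reduced data retain their meaning and their sparsity.

The Euclidean case is well understood. Boutsidis, Drineas and Mahoney [6] gave a feature selection method for $k$-means with a constant-factor guarantee. Cohen, Elder, Musco, Musco and Persu [11] proved that $O(k/\varepsilon^2)$ rescaled features preserve all $k$-means costs within $1\pm\varepsilon$. Both works treat $k$-means as constrained low-rank approximation. If features may be mixed, a random projection to $O(\log(k/\varepsilon)/\varepsilon^2)$ dimensions suffices for Euclidean $k$-means and $k$-median [16], see also [5]. Neither route is available in $\ell_1$. Preserving the distances among $n$ points of $\ell_1$ can require a dimension polynomial in $n$ [7], and nearly linear in $n$ for small distortion [3], which almost matches the upper bound $O(n/\varepsilon^2)$ of [17]. Charikar and Waingarten [10] point out that the Euclidean results do not extend to $\ell_p$ with $p\neq2$. They work around this, for $p\in[1,2]$, with small non-geometric sketches that estimate the optimal cost but do not yield a partition. To our knowledge, it has remained open for every $p\ne2$ whether the costs of all partitions can be preserved in a dimension independent of the size of the data.

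In this paper we answer this question affirmatively for every fixed $p\ge 1$, the cost being the sum of the $p$-th powers of the $\ell_p$ distances. We also determine the number of features needed, which is $k/\varepsilon^{\max(2,p)}$ up to logarithmic factors in $k/\varepsilon$. The features are sampled according to explicit scores computed from a rough clustering. For $p=2$, our lower bound shows that the result of [11] is optimal up to a constant. Finally, if the $\ell_p$ distances are raised to a power other than $p$, a constant fraction of all the features may be needed.

The proof uses several known ideas. The cost of a fixed partition is a sum of one-dimensional dispersions. This is used by Calafiore and Fracastoro [8] to select features for two labeled classes, and in [10] to estimate the cost of one cluster by sampling coordinates. Our two-part scores resemble those of [11]. Subtracting the cost of a rough solution, and chaining, are familiar from coresets [12, 13], and the reduction from partitions to single clusters follows the plan of [16]. Our covering bound is a form of Maurey's empirical method [18]; for uniform sampling of $\ell_1$ medians see also [9]. The main new step is a covering of the feature-wise cost vectors of all $2^n$ possible clusters whose size does not depend on $n$.

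## 2 Preliminaries on center-based clustering

Let $x_1,\dots,x_n\in\mathbb R^d$ be the data, with repetitions allowed, and let $x_{ij}$ be the $i$-th feature of $x_j$. Fix $p\ge1$ and put
$$q=\max(2,p).$$
We write $u\lesssim v$ if $u\le Kv$ for a constant $K$ that depends only on $p$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may also depend on $p$.

A *$k$-partition* $\mathcal P$ divides $[n]=\{1,\dots,n\}$ into at most $k$ nonempty clusters. Its cost is
$$F(\mathcal P)=\sum_{C\in\mathcal P}\ \min_{\theta\in\mathbb R^d}\sum_{j\in C}\|x_j-\theta\|_p^p ,$$
and $\mathrm{OPT}$ is the least cost of a $k$-partition. The case $p=1$ is $k$-medians, and $p=2$ is $k$-means. Each coordinate of a center can be optimized separately [8, 10], so that
$$F(\mathcal P)=\sum_{C\in\mathcal P}\sum_{i=1}^d f_i(C),\qquad f_i(C)=\min_{\theta\in\mathbb R}\sum_{j\in C}|x_{ij}-\theta|^p .$$

For real $u,v$ and $0<\varepsilon\le1$ we have
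$$\big||u+v|^p-|u|^p\big|\le p|v|(|u|+|v|)^{p-1}\lesssim \varepsilon|u|^p+\varepsilon^{1-p}|v|^p. \tag{1}$$
The second inequality follows by treating separately the cases $|v|\le\varepsilon|u|$ and $|v|>\varepsilon|u|$.

We use two standard tail bounds. If $\sigma$ is a vector of independent uniform signs, Hoeffding's inequality gives $\Pr(|\langle\sigma,v\rangle|>t\|v\|_2)\le2e^{-t^2/2}$. If $S$ is a sum of independent variables in $[0,M]$ and $0<t\le1$, Chernoff's inequality bounds the probability of each of the events $S>(1+t)\mathbb ES$ and $S<(1-t)\mathbb ES$ by $\exp(-t^2\,\mathbb ES/(3M))$.

## 3 Cost-preserving selections

For weights $w\in[0,\infty)^d$, let
$$F_w(\mathcal P)=\sum_{C\in\mathcal P}\sum_{i=1}^d w_if_i(C).$$
This is the cost of $\mathcal P$ after feature $i$ has been multiplied by $w_i^{1/p}$. Features of weight zero can be deleted. Hence $F_w$ is an ordinary $\ell_p$ clustering objective in dimension $\|w\|_0$, the number of nonzero weights.

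**Definition 1 (Cost-preserving selection).** The vector $w$ is a *$(k,\varepsilon)$-selection* if
$$|F_w(\mathcal P)-F(\mathcal P)|\le\varepsilon F(\mathcal P)\quad\text{for every $k$-partition }\mathcal P.$$
Its *size* is $\|w\|_0$.

Section 4 constructs selections of size $\tilde O(k\varepsilon^{-q})$ (Proposition 3). Section 5 shows that size $\Omega(k\varepsilon^{-q})$ can be necessary (Proposition 4).

## 4 Constructing a selection

We need a definition and two auxiliary results, whose proofs are in the Appendix.

**Definition 2 (Gain and its estimate).** The *gain* of a real random variable $Y$ with finitely many values is
$$\Gamma(Y)=\mathbb E|Y|^p-\min_{\theta\in\mathbb R}\mathbb E|Y-\theta|^p .$$
Given $9m$ numbers, divide them into nine consecutive groups of $m$, and compute the gain of the empirical distribution of each group. The *estimated gain* $\tilde\Gamma$ is the median of the nine results.

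Neither term in the definition of $\Gamma(Y)$ can be estimated from a bounded number of samples, since both may be dominated by rare values. Their difference can.

**Proposition 1 (Estimating the gain).** *If $\tilde\Gamma$ is computed from $9m$ independent copies of $Y$, then*
$$\mathbb E\big(\tilde\Gamma-\Gamma(Y)\big)^2\lesssim m^{-2/q}\,\big(\mathbb E|Y|^p\big)^2 .$$

**Proposition 2 (Separation scores).** *For $c_1,\dots,c_k\in\mathbb R^d$, and with $0/0=0$, let*
$$\tau_i=\max_{a,b\in[k]}\frac{|c_{ia}-c_{ib}|^p}{\|c_a-c_b\|_p^p}.$$
*Then $\sum_i\tau_i\le k$ if $p\le2$, and $\sum_i\tau_i\lesssim k\log^p(2k)$ if $p>2$.*

### 4.1 Scores and sampling

Fix any *reference solution*, consisting of centers $c_1,\dots,c_k\in\mathbb R^d$ and an index $a_j\in[k]$ for each point $j$. For $C\subseteq[n]$ and $b\in[k]$ define
$$\rho_i(C)=\sum_{j\in C}|x_{ij}-c_{ia_j}|^p,\qquad \Delta_i(C,b)=\sum_{j\in C}|c_{ia_j}-c_{ib}|^p,\qquad e_i(C,b)=\rho_i(C)+\Delta_i(C,b).$$
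The symbols $f,\rho,\Delta,e$ without a subscript denote the sums over all features. Let
$$R=\rho([n]),\qquad B=R/k,\qquad D_{ab}=\|c_a-c_b\|_p^p.$$
Thus $R$ is the cost of the reference solution. The score of feature $i$ and its sampling probability are
$$t_i=\frac{k\,\rho_i([n])}{R}+\tau_i,\qquad \pi_i=\frac{t_i}{\sum_{i'}t_{i'}}, \tag{2}$$
again with $0/0=0$. A feature of score zero is constant on the data and is discarded. If no feature remains, all costs vanish and we take $w=0$. With $T=\max(2k,\sum_it_i)$, we have
$$\rho_i([n])\le T\pi_iB,\qquad |c_{ia}-c_{ib}|^p\le T\pi_iD_{ab}. \tag{3}$$

Let $\varepsilon,\delta\in(0,1/2)$, and put
$$\lambda=\log\frac{T}{\varepsilon\delta},\qquad \Lambda=\begin{cases}\log^2(2/\varepsilon)&p\le2,\\ 1&p>2,\end{cases}\qquad \delta_0=\frac{\varepsilon\delta}{12\cdot2^pT}.$$
Note that $\lambda,\Lambda\ge1$ and $\log(1/\delta_0)\lesssim\lambda$. Choose an integer $s$ so large that
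$$\kappa:=\frac Ts\le\frac{\varepsilon^q}{9\Lambda\lambda}. \tag{4}$$

Draw $I_1,\dots,I_s$ independently from $\pi$. Define points $\hat x_j\in\mathbb R^s$ and centers $\hat c_a\in\mathbb R^s$ whose $l$-th coordinate is coordinate $I_l$ of the original vector, multiplied by $(s\pi_{I_l})^{-1/p}$. A hat marks a quantity computed from these sampled vectors. For example, $\hat f_l(C)=f_{I_l}(C)/(s\pi_{I_l})$ and $\hat f(C)=\sum_l\hat f_l(C)$. The quantities $\hat f,\hat\rho,\hat\Delta,\hat e,\hat R,\hat D_{ab}$ are unbiased estimates of the original ones.

For a nonempty $C$ and $b\in[k]$, let
$$U=B+\Delta(C,b)=B+\sum_{j\in C}D_{a_jb},\qquad W=U+\hat e(C,b).$$
We omit the arguments $(C,b)$ when they are clear. By (3), every outcome of the sampling satisfies
$$\hat\rho_l([n])\le\kappa B,\qquad |\hat c_{la}-\hat c_{lb}|^p\le\kappa D_{ab},\qquad \hat e_l\le\kappa U,\qquad \hat R\le TB. \tag{5}$$

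The cost of an individual cluster need not be well estimated, since the cluster may consist of the points whose residuals lie in the sampled features. However, the residuals add up to the same total over every partition. We therefore study $\hat f(C)-\hat\rho(C)$. Define $A,L,G\in\mathbb R^s$ by
$$A_l=\sum_{j\in C}|\hat x_{lj}-\hat c_{lb}|^p,\qquad L_l=A_l-\hat\rho_l(C),\qquad G_l=A_l-\hat f_l(C),$$
so that $\hat f_l(C)-\hat\rho_l(C)=L_l-G_l$. The vector $L$ is additive over the points of $C$. The entry $G_l$ is $|C|$ times the gain of $\hat x_{lj}-\hat c_{lb}$ for a uniformly random $j\in C$.

We shall twice modify a cluster as follows. Take $C_0\subseteq C$ with
$$\hat\rho(C_0)\le\varepsilon^pB, \tag{6}$$
and *move* each $j\in C_0$ to its center, that is, replace $\hat x_j$ by $\hat c_{a_j}$. Let $A',L',G'$ be the resulting vectors, and let $W$ keep its original value. Then
$$\|A'\|_1\lesssim W,\qquad \|A'\|_2\lesssim\sqrt\kappa\,W,\qquad \|L-L'\|_1+\|G-G'\|_1\lesssim\varepsilon W. \tag{7}$$
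Indeed, both $A_l$ and $A'_l$ are at most $2^{p-1}\hat e_l$. Since $\sum_l\hat e_l\le W$ and $\hat e_l\le\kappa W$, the first two bounds follow. By Minkowski's inequality, the move changes $A_l^{1/p}$ and $\hat f_l(C)^{1/p}$ by at most $\hat\rho_l(C_0)^{1/p}$. As $\hat f_l(C)\le A_l$, inequality (1) shows that $A_l$ and $\hat f_l(C)$ change by $\lesssim\varepsilon A_l+\varepsilon^{1-p}\hat\rho_l(C_0)$. The residual $\hat\rho_l(C)$ changes by $\hat\rho_l(C_0)$. Summing over $l$ and using (6) gives the third bound.

In the next two subsections the sample $I_1,\dots,I_s$ is fixed and arbitrary, and $\sigma\in\{-1,1\}^s$ is a vector of independent uniform signs.

### 4.2 The gain vectors

We show that, with probability at least $1-\delta_0$ over $\sigma$,
$$|\langle\sigma,G(C,b)\rangle|\lesssim\varepsilon W(C,b)\quad\text{for all }(C,b). \tag{8}$$
Pairs with $W=0$ have $G=0$ and can be ignored.

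*One measure dominates all clusters.* In each cluster $C$, move the points with $\hat\rho(\{j\})\le\varepsilon^pB/|C|$. Condition (6) holds, so by (7) it suffices to prove (8) for $G'$. Let $\nu_C$ be the distribution of a uniformly random point of the modified cluster. Consider the measure on $\mathbb R^s$
$$\mu=\frac1{2k}\sum_{a=1}^k\mathbf 1_{\hat c_a}+\frac1{2TB}\sum_{j=1}^n\hat\rho(\{j\})\,\mathbf 1_{\hat x_j},$$
where $\mathbf 1_x$ is the unit mass at $x$. If $B=0$, all points are moved and the second sum is omitted. By (5), $\mu$ has total mass at most one. Each unmoved point has $1/|C|<\hat\rho(\{j\})/(\varepsilon^pB)$, and the moved points put mass at most one on each center. Therefore
$$\nu_C\le N\mu\quad\text{for every }C,\qquad N=2T\varepsilon^{-p}. \tag{9}$$

*Covering numbers.* Let $\mathcal V\subset\mathbb R^s$ be the finite set of the vectors $G'(C,b)/W(C,b)$, and use the norm
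$$\|v\|_*=\|v\|_1+\kappa^{-1/2}\|v\|_2 .$$
We have $0\le G'\le A'$ entrywise, and $\|A'/W\|_*\lesssim1$ by (7). Hence $\|v\|_*\lesssim1$ on $\mathcal V$.

Fix an integer $m\ge1$. For $b\in[k]$ and a list $\omega$ of $9m$ points of $\mathbb R^s$, define $\tilde\Gamma(b,\omega)\in\mathbb R^s$ by subtracting $\hat c_b$ from these points and taking the estimated gain in each coordinate. Let $E(b,\omega)$ be the linear span of this vector. This subspace has dimension at most one and does not depend on any cluster.

Suppose that $v\in\mathcal V$ comes from $(C,b)$, and draw $\omega$ from $\nu_C^{\otimes9m}$. Proposition 1 gives, for each $l$,
$$\mathbb E\Big(\frac{|C|}W\tilde\Gamma_l(b,\omega)-v_l\Big)^2\lesssim m^{-2/q}\Big(\frac{A_l'}W\Big)^2 .$$
Consequently $\mathbb E\big\|\tfrac{|C|}W\tilde\Gamma(b,\omega)-v\big\|_*\lesssim m^{-1/q}$. By Markov's inequality there is a constant $K_1\ge1$ such that, with probability at least $1/2$, the vector $v$ is within distance $\eta=K_1m^{-1/q}$ of $E(b,\omega)$.

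Now give the pairs $(b,\omega)$ the product of the counting measure on $[k]$ and $\mu^{\otimes9m}$. The total mass is at most $k$. By (9), for every $v\in\mathcal V$, the pairs for which $v$ is within $\eta$ of $E(b,\omega)$ have mass at least $\frac12N^{-9m}$.

Let $\mathcal V_m$ be a maximal subset of $\mathcal V$ whose pairwise distances exceed $3\eta$. Consider the elements of $\mathcal V_m$ that are within $\eta$ of one fixed $E(b,\omega)$. Their nearest points in $E(b,\omega)$ are more than $\eta$ apart, and have norm $\lesssim1$. There are thus $\lesssim1+1/\eta\lesssim m$ such elements. Double counting gives $|\mathcal V_m|\lesssim kmN^{9m}$, and hence
$$\log|\mathcal V_m|\lesssim m\lambda. \tag{10}$$
By maximality, every element of $\mathcal V$ is within $3K_1m^{-1/q}$ of $\mathcal V_m$.

*Chaining.* Let $H=\lceil q\log_2(1/\varepsilon)\rceil$. For $v\in\mathcal V$ and $0\le h\le H$, let $v^{(h)}$ be a nearest point to $v$ in $\mathcal V_{2^h}$, and put $v^{(-1)}=0$. Then
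$$\|v^{(h)}-v^{(h-1)}\|_2\lesssim\sqrt\kappa\,2^{-h/q},\qquad \|v-v^{(H)}\|_1\lesssim\varepsilon .$$
By (10), the logarithm of the number of possible increments at level $h$ is $\lesssim2^h\lambda$. Apply Hoeffding's inequality to all of them, allowing total failure probability $2^{-h-1}\delta_0$ at level $h$. With probability at least $1-\delta_0$, every $v\in\mathcal V$ then satisfies
$$|\langle\sigma,v\rangle|\lesssim\varepsilon+\sqrt{\kappa\lambda}\sum_{h=0}^H2^{h(1/2-1/q)}\lesssim\varepsilon+\sqrt{\kappa\lambda\Lambda}\;\varepsilon^{1-q/2}\lesssim\varepsilon .$$
Here the sum equals $H+1$ for $p\le2$ and is geometric for $p>2$, and the last step uses (4). This proves (8).

### 4.3 The additive vectors

We next show that, with probability at least $1-2\delta_0$ over $\sigma$,
$$|\langle\sigma,L(C,b)\rangle|\lesssim\varepsilon W(C,b)\quad\text{for all }(C,b). \tag{11}$$

Consider one point $x\in\mathbb R^s$ assigned to center $a$. Put $r=x-\hat c_a$ and $y=\hat c_a-\hat c_b$. The point contributes to $L$ the vector $u$ with entries $u_l=|r_l+y_l|^p-|r_l|^p$. Let
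$$Q=D_{ab}+\|r\|_p^p+\|y\|_p^p .$$

Coordinates with $|y_l|\le\varepsilon|r_l|$ have $|u_l|\lesssim\varepsilon|r_l|^p$ by (1). Together they contribute $\lesssim\varepsilon Q$ to $|\langle\sigma,u\rangle|$. In any other coordinate, $z_l=|r_l|+|y_l|$ satisfies $1\le z_l/|y_l|\le2/\varepsilon$. There (1) and (5) give
$$u_l^2\le p^2|y_l|^pz_l^p\,(z_l/|y_l|)^{p-2}\lesssim\varepsilon^{2-q}\kappa D_{ab}\,z_l^p .$$
By (4), the sum of $u_l^2$ over these coordinates is $\lesssim\varepsilon^{2-q}\kappa Q^2\le\varepsilon^2Q^2/\lambda$.

Let $\delta_1=\delta_0\varepsilon^p/T^2$, so that $\log(1/\delta_1)\lesssim\lambda$. By Hoeffding's inequality there is a constant $K_2$ such that
$$|\langle\sigma,u\rangle|\le K_2\varepsilon Q \tag{12}$$
except with probability $\delta_1$. Call $(x,a)$ *good* if (12) holds for all $b\in[k]$, and *bad* otherwise. A fixed pair is bad with probability at most $k\delta_1$.

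All $k$ pairs $(\hat c_a,a)$ are good except with probability $k^2\delta_1\le\delta_0$. Let $J$ be the set of the $j$ for which $(\hat x_j,a_j)$ is bad. By (5),
$$\mathbb E_\sigma\,\hat\rho(J)\le k\delta_1TB\le\delta_0\varepsilon^pB.$$
Hence $\hat\rho(J)\le\varepsilon^pB$ except with probability $\delta_0$.

Assume that both events hold. Given $(C,b)$, move the points of $C\cap J$, as (6) allows. Every point of the modified cluster forms a good pair with its center. Summing (12) over these points gives
$$|\langle\sigma,L'\rangle|\le K_2\varepsilon\big(\Delta(C,b)+\hat\rho(C)+\hat\Delta(C,b)\big)\le K_2\varepsilon W .$$
Together with (7), this proves (11).

### 4.4 From random signs to partitions

Write
$$S=f(C)-\rho(C),\qquad \hat S=\hat f(C)-\hat\rho(C),\qquad \hat S^\sigma=\sum_l\sigma_l\big(\hat f_l(C)-\hat\rho_l(C)\big).$$
By (8) and (11), there is a constant $K_3$ such that, for every sample, with probability at least $1-3\delta_0$ over $\sigma$,
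$$|\hat S^\sigma|\le K_3\varepsilon(U+\hat e)\quad\text{for all }(C,b). \tag{13}$$
Moreover, $|\hat S^\sigma|\le2^p\hat e\le2^pTU$ always holds, by (5).

We remove the signs by symmetrization with an offset, as in [15]. If $U=0$, then (3) gives $e_i=0$ for all $i$, and $S=\hat S=0$. With the maximum taken over the remaining pairs, let
$$\Phi=\max_{C,b}\frac{\big(|\hat S-S|-K_3\varepsilon(2U+\hat e+e)\big)_+}{U}.$$
Draw a second, independent sample, and mark its quantities with a check. The expression for $\Phi$ is convex in the values $(S,e)$, which are the expectations of $(\check S,\check e)$. Jensen's inequality gives
$$\mathbb E\Phi\le\mathbb E\max_{C,b}\frac{\big(|\hat S-\check S|-K_3\varepsilon(2U+\hat e+\check e)\big)_+}{U}.$$
Exchange the $l$-th draws of the two samples whenever $\sigma_l=-1$. This preserves their joint law and the sum $\hat e+\check e$, and it replaces $\hat S-\check S$ by $\hat S^\sigma-\check S^\sigma$. Therefore, by (13),
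$$\mathbb E\Phi\le2\,\mathbb E\max_{C,b}\frac{\big(|\hat S^\sigma|-K_3\varepsilon(U+\hat e)\big)_+}{U}\le6\delta_0\,2^pT=\frac{\varepsilon\delta}2 .$$
With probability at least $1-\delta/2$ we thus have $\Phi\le\varepsilon$, and so
$$|\hat S-S|\lesssim\varepsilon(U+e+\hat e)\quad\text{for all }(C,b). \tag{14}$$

By (4), (5) and Chernoff's inequality, we also have
$$|\hat R-R|\le\varepsilon R,\qquad \hat D_{ab}\le2D_{ab}\ \text{ for all }a,b, \tag{15}$$
except with probability $(2+k^2)e^{-3\lambda}\le\delta/2$.

Assume (14) and (15), and let $\mathcal P$ be any $k$-partition. For each cluster $C$, choose $b$ to minimize $\Delta(C,b)$. Averaging over the choices $b=a_{j'}$ with $j'\in C$ gives
$$\Delta(C,b)\le\frac1{|C|}\sum_{j,j'\in C}\|c_{a_j}-c_{a_{j'}}\|_p^p\le2\cdot4^{p-1}\big(\rho(C)+f(C)\big).$$
The last step is the triangle inequality along $c_{a_j},x_j,\theta,x_{j'},c_{a_{j'}}$, where $\theta$ is an optimal center of $C$. By (15), also $\hat\Delta(C,b)\le2\Delta(C,b)$. Hence (14) becomes
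$$|\hat S-S|\lesssim\varepsilon\big(B+f(C)+\rho(C)+\hat\rho(C)\big).$$
Summing over the at most $k$ clusters, and recalling that $kB=R$, we obtain
$$\Big|\sum_{C\in\mathcal P}\hat f(C)-F(\mathcal P)\Big|\le|\hat R-R|+\sum_{C\in\mathcal P}|\hat S-S|\lesssim\varepsilon\big(F(\mathcal P)+R\big).$$

Dividing $\varepsilon$ by a constant removes the hidden factor. If the reference solution is optimal, then $R\le F(\mathcal P)$, and the error is purely relative. Since Proposition 2 bounds $T$, this establishes our main result.

**Proposition 3 (Cost-preserving feature selection).** *For every $p\ge1$ there is a constant $K$ with the following property. Given any data, any $k\ge1$ and $\varepsilon,\delta\in(0,1/2)$, compute $w$ by these steps:*

1. *Take any reference solution with $k$ centers, and let $R$ be its cost.*
2. *Compute the scores $t_i$ and the probabilities $\pi_i$ in (2), and let $T=\max(2k,\sum_it_i)$.*
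3. *Draw $s\ge KT\varepsilon^{-q}\Lambda\log\frac T{\varepsilon\delta}$ features independently from $\pi$.*
4. *Let $w_i$ be the number of times feature $i$ was drawn, divided by $s\pi_i$.*

*With probability at least $1-\delta$, all $k$-partitions satisfy*
$$|F_w(\mathcal P)-F(\mathcal P)|\le\varepsilon\big(F(\mathcal P)+R\big).$$
*In particular, every dataset has a $(k,\varepsilon)$-selection of size*
$$O\Big(\frac k{\varepsilon^2}\log^2\frac1\varepsilon\,\log\frac k\varepsilon\Big)\ \text{ if }1\le p\le2,\qquad O\Big(\frac k{\varepsilon^p}\log^p(2k)\,\log\frac k\varepsilon\Big)\ \text{ if }p>2 .$$

**Remark 1 (Computational cost).** A reference solution with $R\lesssim\mathrm{OPT}$ is enough for a relative guarantee. It may have $2k$ centers, since Proposition 3 can be applied with $2k$ in place of $k$. Wei [20] proves that, in a metric space, choosing $2k$ centers by $D^p$ sampling (the $k$-means++ rule with exponent $p$) gives expected cost $O(\mathrm{OPT})$. This takes $O(ndk)$ operations, and the scores take a further $O(nd+k^2d)$. We may assume $k\le n$, and we keep all features if $s\ge d$. A selection of the stated size is therefore found with probability at least $0.9$ in $O(ndk)$ operations, counting a $p$-th power or a random draw as one operation.

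**Remark 2 (Constrained clustering).** Let $w$ be a $(k,\varepsilon)$-selection, and consider any family of admissible $k$-partitions, such as those obeying capacity, fairness or must-link constraints. An $\alpha$-approximate minimizer of $F_w$ in this family is an $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximate minimizer of $F$. The family may be chosen after the features have been selected.

## 5 How many features are necessary

We now build data on which every selection has size $\Omega(k\varepsilon^{-q})$. The idea is to compare two partitions of equal cost, one determined by the selected features and the other by features that were left out.

Fix an integer $m\ge1$. Let $\beta=1$ if $p\le2$ and $\beta=1/m$ if $p>2$, and put $M=\beta^{-1/p}\ge1$. Let $\xi\in\mathbb R^{2m}$ have independent entries, equal to $M$ and to $-M$ with probability $\beta/2$ each, and to $0$ otherwise. Thus $\mathbb E|\xi_i|^p=1$.

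A point of a *block* is generated by drawing a uniform sign $y$ and then taking either $(y,\dots,y)$ or an independent $\xi$, each with probability $1/2$. All probabilities are rational. We can therefore realize this distribution exactly by a finite list of points, each carrying its sign $y$. Costs below are divided by the length of this list.

If the block is a single cluster, then by symmetry and convexity its center is $0$, and each feature costs $1$. Given a set $Z$ of $m$ features, we can instead *split the block along $Z$* into a positive and a negative side. The point $(y,\dots,y)$ goes to side $y$. The point $\xi$ goes to the side given by the sign of $\sum_{i\in Z}\xi_i$, or to side $y$ if this sum vanishes. The two sides have equal size and are mirror images of each other.

After the split, a feature outside $Z$ costs $g=\min_\theta\psi(\theta)$, where
$$\psi(\theta)=\tfrac12|1-\theta|^p+\tfrac12\mathbb E|\xi_1-\theta|^p .$$
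We claim that $g\le1-c$, with $c=1/4$ for $p\le2$ and $c=2^{-p}p^{-2}$ for $p>2$.

For $p\le2$, the value $\psi(1/2)=\frac34\,2^{-p}+\frac14(3/2)^p$ is convex in $p$ and equals $3/4$ at $p=1$ and $p=2$, which proves the claim. For $p>2$, the even function $\mathbb E|\xi_1-\theta|^p$ has second derivative at most $p^22^{p-2}$ on $[0,1]$. Hence $\psi(\theta)\le1-\theta/2+p^22^{p-4}\theta^2$ there, and $\theta=2^{2-p}p^{-2}$ proves the claim.

The function $\psi$ has a minimizer $\theta_0\in[0,1]$. On this interval $\psi(\theta)\ge1-p\theta/2$, so that $p\theta_0\ge2c$.

Now take $i\in Z$. Among the points $\xi$ on the positive side, $\xi_i$ equals $\pm M$ with probability $\beta(1\pm\gamma)/2$, where
$$\gamma=\Pr\Big(M^{-1}\sum_{i'\in Z\setminus\{i\}}\xi_{i'}\in\{0,1\}\Big).$$
For $p\le2$ we have $\gamma=2^{1-m}\binom{m-1}{\lfloor(m-1)/2\rfloor}\ge(2m)^{-1/2}$. For $p>2$ we have $\gamma\ge(1-1/m)^{m-1}\ge1/3$. In both cases $\gamma/M\ge m^{-1/q}/3$. Using the center $\theta_0$, we find that the cost $g'$ of a feature in $Z$ satisfies
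$$g-g'\ge\frac{\beta\gamma}4\big((M+\theta_0)^p-(M-\theta_0)^p\big)\ge\frac{\gamma\,p\theta_0}{4M}\ge\frac c6\,m^{-1/q}. \tag{16}$$

Let $k\ge2$. The dataset consists of $r=\lfloor k/2\rfloor$ blocks on disjoint sets of features, each point being zero outside the features of its block. Thus $d=2mr$.

Suppose that $w$ is a $(k,\varepsilon)$-selection of size at most $mr/2$, with $\varepsilon\le c/8$. Call a block *light* if at most $m$ of its features are selected. At least $r/2$ blocks are light. Let $\bar w$ be the total weight of their features. In each light block choose a set $Z$ of $m$ features that contains the selected ones. We compare three $k$-partitions:

- $\mathcal P_0$ has one cluster for each block.
- $\mathcal P_1$ is obtained from $\mathcal P_0$ by splitting each light block along the complement of its set $Z$.
- $\mathcal P_2$ is obtained from $\mathcal P_0$ by splitting each light block along $Z$.

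Their true costs satisfy $F(\mathcal P_0)=d$ and $F(\mathcal P_1)=F(\mathcal P_2)\le d-cd/2$. Each is preserved within $\varepsilon d$. Therefore
$$\bar w\ge(1-g)\bar w=F_w(\mathcal P_0)-F_w(\mathcal P_1)\ge cd/2-2\varepsilon d\ge cd/4,$$
$$(g-g')\bar w=F_w(\mathcal P_1)-F_w(\mathcal P_2)\le2\varepsilon d .$$
With (16), these give $m^{1/q}\ge c^2/(48\varepsilon)$. If $\varepsilon\le c^2/50$, the choice $m=\lfloor(c^2/(50\varepsilon))^q\rfloor\ge1$ contradicts this inequality. For this $m$, every selection has size larger than $mr/2$, which yields the next statement.

**Proposition 4 (Lower bound).** *For every $p\ge1$ there are constants $\varepsilon_p,c_p>0$ with the following property. For all $k\ge2$ and $0<\varepsilon\le\varepsilon_p$, there is a dataset on which every $(k,\varepsilon)$-selection has size at least $c_p\,k/\varepsilon^{\max(2,p)}$.*

**Remark 3 (Arbitrary maps into $\ell_1$).** For $p=1$, a nearly linear dependence on $k$ is unavoidable even for nonlinear, data-dependent maps. Take $n=k+1$ points. The partition that joins $j$ and $j'$ and leaves the other points alone has cost $\|x_j-x_{j'}\|_1$. A cost-preserving map must therefore preserve all distances within $1\pm\varepsilon$. By [3], for small fixed $\varepsilon$ there are arbitrarily large $n$-point sets for which this requires dimension $n^{1-O(1/\log(1/\varepsilon))}$. The logarithmic dependence on $k$ in [16] thus has no analogue in $\ell_1$.

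### 5.1 Other powers of the distance

One may also define the cost of a cluster as $\min_\theta\sum_{j\in C}\|x_j-\theta\|_p^z$, with $z\ge1$ and $z\ne p$. Euclidean $k$-median is the case $p=2$, $z=1$. Definition 1 still applies, with $F_w$ the cost after multiplying each feature $i$ by $w_i^{1/p}$.

Let $u=z/p$. Take the $2d$ signed unit coordinate vectors, together with the two points $\pm(t,\dots,t)$, where $t^zd^u=d$. Every centrally symmetric cluster has the origin as an optimal center, both before and after rescaling. Put
$$V_1=\frac1d\sum_iw_i^u,\qquad V_2=\Big(\frac1d\sum_iw_i\Big)^u .$$
The partition with the unit vectors in one cluster and the other two points alone has $F=2d$ and $F_w=2dV_1$. The partition with a single cluster has $F=4d$ and $F_w=2d(V_1+V_2)$.

If both costs are preserved within a factor $1\pm1/5$, then $|V_1-1|\le1/5$ and $|V_2-1|\le3/5$. Hence $1/2\le V_1/V_2\le3$. Let $s=\|w\|_0$. Jensen's inequality on the support of $w$ gives $V_1/V_2\ge(d/s)^{u-1}$ if $u>1$, and $V_1/V_2\le(s/d)^{1-u}$ if $u<1$. In both cases $(d/s)^{|u-1|}\le3$, and we obtain the following.

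**Proposition 5 (The exponents must agree).** *Let $p,z\ge1$ with $z\ne p$, and let $k\ge3$. For every $d$ there are $2d+2$ points in $\mathbb R^d$ on which every $(k,1/5)$-selection for the $z$-th power of the $\ell_p$ distance has size at least $3^{-p/|z-p|}\,d$.*

## 6 Conclusion

Although distances in $\ell_1$ cannot be preserved in low dimension, the costs of all $k$-medians partitions can, and a rescaled subset of the original features suffices. For $k\ge3$ and the $z$-th power of the $\ell_p$ distance, arbitrarily accurate selections of size independent of the data exist exactly when $z=p$. Their optimal size is then $k/\varepsilon^{\max(2,p)}$ up to logarithmic factors. We do not know whether these factors can be removed for $p\ne2$.

## 7 Appendix

### 7.1 Proof of Proposition 1

The case $Y=0$ is trivial, so by homogeneity assume $\mathbb E|Y|^p=1$. Let $Y_1,\dots,Y_m$ be one of the nine groups, and let $\Gamma_m$ be its empirical gain. Put $\varphi(y)=p\,\mathrm{sgn}(y)|y|^{p-1}$, with $\varphi(0)=0$. Then
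$$|y|^p-|y-\theta|^p=\int_0^\theta\varphi(y-t)\,dt. \tag{17}$$
Let
$$\zeta(t)=\frac1m\sum_{j=1}^m\varphi(Y_j-t)-\mathbb E\varphi(Y-t).$$

Set $r=q/(q-1)\in(1,2]$. Since $(p-1)r\le p$, the $L_r$ norm of $\varphi(Y-t)$ is at most $p(1+|t|)^{p-1}$. The von Bahr–Esseen inequality [4] states that independent centered variables satisfy $\mathbb E|\sum_jX_j|^r\le2\sum_j\mathbb E|X_j|^r$ for $1\le r\le2$. It gives
$$\mathbb E|\zeta(t)|\lesssim m^{1/r-1}(1+|t|)^{p-1}=m^{-1/q}(1+|t|)^{p-1}. \tag{18}$$

Fix $u\ge1$ and let $v=u^{1/(2p)}\ge1$. By Markov's inequality, $\frac1m\sum_j|Y_j|^p\le v^p$ except with probability $u^{-1/2}$. For any distribution with $L_p$ norm at most $v$, an optimal center is at $L_p$ distance at most $v$ from the variable, and so lies in $[-2v,2v]$. On the event just described, this applies to both the true and the empirical distribution. By (17),
$$|\Gamma_m-\Gamma(Y)|\le\int_{-2v}^{2v}|\zeta(t)|\,dt .$$
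By (18), the integral has expectation $\lesssim v^pm^{-1/q}=\sqrt u\,m^{-1/q}$. A second use of Markov's inequality gives
$$\Pr\big(|\Gamma_m-\Gamma(Y)|>u\,m^{-1/q}\big)\lesssim u^{-1/2}.$$

We finish with the usual median argument [1]. If the median of the nine independent estimates deviates by more than $um^{-1/q}$, then at least five of them do. Thus
$$\Pr\big(|\tilde\Gamma-\Gamma(Y)|>u\,m^{-1/q}\big)\lesssim u^{-5/2}.$$
Integrating this tail gives
$$\mathbb E\big(\tilde\Gamma-\Gamma(Y)\big)^2\lesssim m^{-2/q}\Big(1+\int_1^\infty u^{-3/2}\,du\Big)\lesssim m^{-2/q}.\qquad\square$$

### 7.2 Proof of Proposition 2

Suppose first that $p\le2$. By Schoenberg's theorem [19], the real line with distance $|u-v|^{p/2}$ embeds isometrically in a Hilbert space. Let $M_i$ be the $k\times k$ Gram matrix of the images of $c_{i1},\dots,c_{ik}$, and let $M=\sum_iM_i$. If $v$ is the difference of the $a$-th and $b$-th unit vectors, then
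$$v^\top M_iv=|c_{ia}-c_{ib}|^p,\qquad v^\top Mv=\|c_a-c_b\|_p^p .$$
Each $M_i$ is positive semidefinite, and its range lies in that of $M$. Hence $v^\top M_iv\le\mathrm{tr}(M^+M_i)\,v^\top Mv$, where $M^+$ is the pseudoinverse. It follows that $\sum_i\tau_i\le\mathrm{tr}(M^+M)\le k$.

For $p>2$ we use a spanner, as is done for effective resistances in [14]. By [2], for every integer $t\ge1$, a metric on at most $k$ points has a graph with $O(k^{1+1/t})$ edges in which every pair is joined by a path of length at most $2t-1$ times its distance. Apply this to the distinct centers under the $\ell_p$ distance, with $t=\lceil\log_2(2k)\rceil$. The resulting edge set $\mathcal E$ has size $O(k)$. If all centers coincide there is nothing to prove. Otherwise let
$$\chi_i=\max_{\{a,b\}\in\mathcal E}\frac{|c_{ia}-c_{ib}|}{\|c_a-c_b\|_p}.$$
Summing along a path gives $|c_{ia}-c_{ib}|\le(2t-1)\chi_i\|c_a-c_b\|_p$ for all $a,b$. Therefore
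$$\sum_i\tau_i\le(2t-1)^p\sum_i\chi_i^p\le(2t-1)^p\sum_{\{a,b\}\in\mathcal E}\sum_i\frac{|c_{ia}-c_{ib}|^p}{\|c_a-c_b\|_p^p}=(2t-1)^p|\mathcal E|\lesssim k\log^p(2k).\qquad\square$$
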